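\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Hphi}{\mathcal{H}_{\varphi}}
\newcommand{\Pro}{\textit{Pro}}
\newcommand{\Opp}{\textit{Opp}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}

\title{Tenability and Quantified Formulas:\\ A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In abstract argumentation, the tenability semantics of Andrews, San Mauro and Spoerl accept a set of arguments when a proponent can extend it to answer an opponent who must himself stay conflict-free. These authors proved that, for finite frameworks, static tenability is $\Pi_2^P$-complete and both tenability and strong tenability are $\PSPACE$-complete. The main obstacle in the lower bounds is that a player may add many arguments in one move. The original proof meets it with a robustness theorem for one game and a separate strategy for the other.

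We give a shorter proof of the whole classification, assuming only the standard completeness results for quantified Boolean formulas. We use a trimmed version of the original framework and prove one lemma about induced paths in it. The lemma yields a single rule of play that serves either player in either game. It also shows that static tenability in the same framework evaluates the same formula with all universal quantifiers moved to the front.
\end{abstract}

\section{Introduction}

An abstract argumentation framework (AF), in the sense of Dung~\cite{Dung}, is a directed graph whose vertices are arguments and whose edges are attacks. Admissibility asks for one conflict-free set that answers every attack on it. Andrews, San Mauro and Spoerl~\cite{ASS} weaken this demand by letting the answer depend on the opponent's position. A single exchange gives \textit{static tenability}. An extended dispute gives \textit{strong tenability}, or \textit{tenability} if the opponent must also defend his own arguments. Their complexity theorem~\cite[Theorem~4.6]{ASS} says that, on finite AFs, the first notion is $\Pi_2^P$-complete and the other two are $\PSPACE$-complete.

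Three lines of earlier work form the background to our proof of this theorem.
\begin{itemize}
\item The standard translation of a CNF formula into an AF lets complementary literals attack each other and lets literals attack their clauses. It goes back to Dimopoulos and Torres~\cite{DT}. Encodings of quantified formulas give the hardness of skeptical preferred acceptance~\cite{DB} and of weak admissibility~\cite{DUW}.

\item A quantified formula can be evaluated by two players who build a path, first choosing literals and then challenging a clause. This is the idea of Schaefer's reduction to Generalized Geography~\cite{Schaefer}.

\item The reduction of~\cite{ASS} arranges the literals of the standard translation in a chain, with switch nodes between quantifiers of the same kind. It is the closest earlier work, and the only earlier proof of the theorem that we know. Our framework is obtained by trimming theirs.
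\end{itemize}

Our contribution is a different proof that the reduction is correct. We do not follow a dispute move by move. On each turn, the winner \textit{replays the formula game from the beginning}, reading the adversary's choices off the adversary's current set. One lemma shows that the resulting reply is always strong enough. This removes the need for the robustness theorem~\cite[Theorem~4.5]{ASS} and for separate treatments of the two players and the two games. The same lemma settles the static case.

Section~\ref{sec:motivation} illustrates the idea, and Section~\ref{sec:notions} recalls the definitions. Section~\ref{sec:math} gives the construction and the results, which are proved in full in Section~\ref{sec:supp}. Section~\ref{sec:comparison} compares the two proofs, and Section~\ref{sec:discussion} discusses the scope of ours.

\section{Motivation}\label{sec:motivation}

How can a dispute between sets of arguments evaluate a formula one variable at a time? Figure~\ref{fig:example} shows the framework that we associate with the clauses $c_1=y_1\vee x_2$ and $c_2=\neg y_1\vee\neg x_2$. The formula $\forall x_1\exists y_1\forall x_2\exists y_2\,(c_1\wedge c_2)$ is false, since $x_2$ can be given the value of $y_1$. Accordingly, the opponent (\Opp) defeats the proponent (\Pro) in the dispute
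\[
\{a\},\quad \{x_1\},\quad \{a,y_1\},\quad \{x_1,x_2\},\quad \{a,y_1,y_2\},\quad \{x_1,x_2,c_2\}.
\]
Both attackers of $c_2$ conflict with $y_1$, so \Pro{} cannot continue. She need not play in this orderly way, however.

\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,>=stealth,
  arg/.style={circle,draw,minimum size=9mm,inner sep=0pt,font=\small}]
\node[arg] (a) at (0,0) {$a$};
\node[arg] (t1) at (2,0.8) {$x_1$};
\node[arg] (b1) at (2,-0.8) {$\neg x_1$};
\node[arg] (t2) at (4,0.8) {$y_1$};
\node[arg] (b2) at (4,-0.8) {$\neg y_1$};
\node[arg] (t3) at (6,0.8) {$x_2$};
\node[arg] (b3) at (6,-0.8) {$\neg x_2$};
\node[arg] (t4) at (8,0.8) {$y_2$};
\node[arg] (b4) at (8,-0.8) {$\neg y_2$};
\node[arg] (t5) at (10,0.8) {$c_1$};
\node[arg] (b5) at (10,-0.8) {$c_2$};
\draw[->] (t1)--(a);
\draw[->] (b1)--(a);
\foreach \p/\q in {1/2,2/3,3/4,4/5}{
  \draw[<->] (t\p)--(b\p);
  \draw[->] (t\q)--(t\p);
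  \draw[->] (t\q)--(b\p);
  \draw[->] (b\q)--(t\p);
  \draw[->] (b\q)--(b\p);
}
\draw[->] (t2) to[bend left=38] (t5);
\draw[->] (t3) to[bend left=28] (t5);
\draw[->] (b2) to[bend right=38] (b5);
\draw[->] (b3) to[bend right=28] (b5);
\end{tikzpicture}
\caption{The framework $\Hphi$ for $\varphi=(y_1\vee x_2)\wedge(\neg y_1\vee\neg x_2)$.}
\label{fig:example}
\end{figure}

\subsubsection*{Running ahead.}
\Pro{} may answer $\{x_1\}$ with $\{a,y_1,y_2\}$. Then $\{x_1,x_2\}$ contains no unanswered attack, while $\{x_1,c_2\}$ leaves $x_1$ undefended. In the tenability game, \Opp{} has to add two arguments together, such as $x_2$ and $c_2$.

\subsubsection*{Stray arguments.}
\Pro{} may also answer $\{x_1\}$ with $\{a,y_1,c_2\}$, using an argument intended for \Opp.

\medskip
One rule handles both situations. \Opp{} starts at $a$ and walks to the right, alternating his intended choices with members of \Pro's set, until her set offers no next step. He then plays all of his own steps. This gives $\{x_1,x_2,c_2\}$ in the first situation and $\{x_1,x_2\}$ in the second. Only two things have to be checked in general:
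\begin{enumerate}
\item the reply withstands the adversary's whole set, including its members off the walk;
\item the reply can only grow when the adversary's set grows.
\end{enumerate}

\section{Notions of Tenability}\label{sec:notions}

The definitions in this section are those of~\cite[Section~3]{ASS}. All our AFs are finite, so we omit the provisions for infinite sets and infinite plays. We identify an AF $\F$ with its set of arguments.

\begin{defn}
A set $A\subseteq\F$ is \textit{conflict-free} if there is no attack among its members. We write $A\succeq B$, read ``$A$ is \textit{as cogent as} $B$'', if $A$ is conflict-free and each member of $B$ that attacks a member of $A$ is attacked by a member of $A$. We write $A\succ B$ if $A\succeq B$ and $B\not\succeq A$.
\end{defn}

\subsection{Static Tenability}

\begin{defn}
We call $A\subseteq\F$ \textit{statically tenable} if each conflict-free $B\subseteq\F$ admits a set $C\supseteq A$ with $C\succeq B$.
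\end{defn}

\subsection{Strong Tenability and Tenability}

\begin{defn}
A \textit{dispute} is a sequence $(X_0,X_1,\dots,X_m)$ of conflict-free sets with $X_i\subseteq X_{i+2}$ throughout. \Pro{} plays the sets of even index and \Opp{} those of odd index. Each move $X_i$ with $i\geq1$ must satisfy the following condition.
\begin{center}
\begin{tabular}{l|cc}
 & \Pro{} & \Opp{}\\ \hline
\textit{strong tenability game} & $X_i\succeq X_{i-1}$ & $X_{i-1}\not\succeq X_i$\\
\textit{tenability game} & $X_i\succeq X_{i-1}$ & $X_i\succ X_{i-1}$
\end{tabular}
\end{center}
A player with no legal move loses. We call $A$ \textit{strongly tenable}, respectively \textit{tenable}, if it is conflict-free and \Pro{} can force a win in the corresponding game from $X_0=A$.
\end{defn}

Note that $X_i\succ X_{i-1}$ meets \Opp's condition in both games.

\section{Mathematical Analysis}\label{sec:math}

This section states the results; their proofs are in Section~\ref{sec:supp}. We begin with the routine upper bounds.

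\begin{restatable}{proposition}{UpperBounds}\label{prop:upper}
In either game on a finite AF $\F$, \Opp{} moves at most $|\F|$ times. On finite AFs, static tenability is in $\Pi_2^P$, and tenability and strong tenability are in $\PSPACE$.
\end{restatable}

All three lower bounds use the following framework, which is built from an unquantified formula.

\begin{defn}\label{def:framework}
Let $\varphi$ be a CNF formula whose variables are among $x_1,y_1,\dots,x_n,y_n$, with $n\geq1$. The arguments of $\Hphi$ form the disjoint layers
\[
L_0=\{a\},\qquad L_{2i-1}=\{x_i,\neg x_i\},\quad L_{2i}=\{y_i,\neg y_i\}\quad(1\leq i\leq n),
\]
and a layer $L_{2n+1}$ with one argument for each clause of $\varphi$. We put $L_{2n+2}=\emptyset$. The attacks are exactly these:
\begin{enumerate}[(1)]
\item each member of $L_{j+1}$ attacks each member of $L_j$;
\item complementary literals attack each other;
\item each literal attacks the clauses in which it occurs.
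\end{enumerate}
\end{defn}

Next we make the walks of Section~\ref{sec:motivation} precise.

\begin{defn}
A \textit{line} is a sequence $(\ell_0,\dots,\ell_k)$ with $\ell_j\in L_j$ in which no term attacks a later term. In the \textit{line game}, \Pro{} starts with $\ell_0=a$, and the players then take turns extending the line by one term. A player who cannot do so loses.
\end{defn}

A line is an induced path: the only attacks among its terms go from $\ell_{j+1}$ to $\ell_j$. Any literal of the next layer extends a line. A clause extends $(\ell_0,\dots,\ell_{2n})$ exactly when it is false under the assignment making $\ell_1,\dots,\ell_{2n}$ true, and nothing can follow a clause. The line game is therefore the usual formula game. \Pro{} has a winning strategy if $\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\varphi$ is true, and \Opp{} has one otherwise.

The key lemma turns a line that a set cannot continue into a reply to that set.

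\begin{restatable}{lemma}{LineLemma}\label{lem:line}
Let $(\ell_0,\dots,\ell_k)$ be a line in $\Hphi$ and let $R=\{\ell_k,\ell_{k-2},\dots\}$. Let $S$ be a conflict-free set that contains the remaining terms $\ell_{k-1},\ell_{k-3},\dots$ and has no member extending the line. Then $R\succeq S$. If $k$ is odd, then $R\succ S$.
\end{restatable}

It follows that the dynamic and static notions evaluate $\varphi$ under two orders of the same quantifiers.

\begin{restatable}{theorem}{TwoReadings}\label{thm:readings}
For $\varphi$ as in Definition~\ref{def:framework}, the following hold in $\Hphi$.
\begin{enumerate}[(a)]
\item $\{a\}$ is tenable iff it is strongly tenable iff $\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\varphi$ is true.
\item $\{a\}$ is statically tenable iff $\forall x_1\cdots\forall x_n\exists y_1\cdots\exists y_n\,\varphi$ is true.
\end{enumerate}
\end{restatable}

In Figure~\ref{fig:example}, for instance, $\{a\}$ is statically tenable but not tenable. We arrive at the classification of Andrews, San Mauro and Spoerl.

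\begin{restatable}{theorem}{Complexity}\label{thm:complexity}
Given a finite AF $\F$ and a set $A\subseteq\F$, it is
\begin{enumerate}[(a)]
\item $\Pi_2^P$-complete to decide whether $A$ is statically tenable;
\item $\PSPACE$-complete to decide whether $A$ is tenable;
\item $\PSPACE$-complete to decide whether $A$ is strongly tenable.
\end{enumerate}
\end{restatable}

\section{Comparison to the original proof}\label{sec:comparison}

Three ingredients come from~\cite{ASS}. First, $\Hphi$ is their framework for a strictly alternating prefix, with the two arguments between the clauses and the last literals removed. Second, the set $B$ that refutes static tenability in our proof is theirs, without the switch nodes. Third, the upper bounds rest on the same observations as theirs.

The proofs differ in how they deal with moves that add several arguments. For strong tenability, the original proof restricts attention to one-argument moves by the robustness theorem~\cite[Theorem~4.5]{ASS}. That theorem is proved by two inductive simulations, one for each player, and a termination argument. Its analogue for tenability is false, so a further strategy is given for \Opp{} in that game, with conditions governing when each literal is played. Static tenability then needs another analysis of forced choices along the chain.

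Lemma~\ref{lem:line} replaces all three steps. It applies to a conflict-free set regardless of how that set was assembled, so the size and timing of moves never enter. The same reply works in both games, so we do not need the implications between the three semantics either. Finally, switch nodes are unnecessary even for the prefix $\forall^*\exists^*$. In the static setting \Opp{} reveals his entire set first, which already puts his quantifiers in front.

\section{Discussion}\label{sec:discussion}

In the frameworks $\Hphi$, the winner has a strategy of a very special kind: the reply is a monotone function of the adversary's current set alone. Such a function automatically respects the rule that commitments are never withdrawn, which is why no invariant about the history of the dispute is needed.

\subsection*{Conclusions and future work}
One framework and one lemma suffice for the three lower bounds. The lemma uses the layered shape of $\Hphi$, so it does not reprove the robustness theorem, which concerns arbitrary AFs. It would be interesting to know which other classes of AFs admit monotone winning replies.

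\section{AI Declaration}
This paper, including its proofs, was written by an AI system.

\section{Supplementary Material}\label{sec:supp}
\subsection{Proofs for Section~\ref{sec:math}}

\UpperBounds*
\begin{proof}
\Opp's first set is nonempty, since $X_0\succeq\emptyset$. His sets grow strictly, since for odd $i$ we have $X_{i+1}\succeq X_i$ but $X_{i+1}\not\succeq X_{i+2}$. So he moves at most $|\F|$ times.

Conflict-freeness and $\succeq$ can be tested in polynomial time. Hence a depth-first search of the game tree, storing $O(|\F|)$ subsets of $\F$, finds the winner in polynomial space. Static tenability has the form $\forall B\,\exists C$ followed by a polynomial-time test, so it is in $\Pi_2^P$.
\end{proof}

\LineLemma*
\begin{proof}
The set $R$ is conflict-free because it contains no two consecutive terms of the line. Suppose that $s\in S$ attacks a member of $R$. Since $a$ attacks nothing and no attack descends by more than one layer, $s\in L_j$ for some $1\leq j\leq k+1$.

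\textit{Case $j\leq k$.} As $s$ attacks $\ell_{j-1}$, we have $\ell_{j-1}\notin S$. Thus $\ell_{j-1}\in R$, so $\ell_j\in S$ and $j<k$. Now $s$ and $\ell_j$ are literals of the same layer and both lie in $S$, so $s=\ell_j$. Hence $\ell_{j+1}\in R$ attacks $s$.

\textit{Case $j=k+1$.} As $s$ does not extend the line, some term attacks $s$. That term cannot lie in $S$, so it lies in $R$.

This proves $R\succeq S$. If $k$ is odd, every member of $L_{k+1}$ is a literal and extends the line, so the second case does not occur. An attacker of $\ell_k$ in $S$ would then be an earlier term of the line, which is impossible. But $\ell_k$ attacks $\ell_{k-1}\in S$, so $S\not\succeq R$.
\end{proof}

\TwoReadings*
\begin{proof}
Say that a player of the line game \textit{draws from} a conflict-free set $S$ if that player extends the line by a member of $S$ whenever possible, and otherwise halts the play. If the player is \Pro, we require $a\in S$. When the drawing player halts, Lemma~\ref{lem:line} applies, with $R$ the set of the other player's terms.

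\smallskip
(a) Let $W$ be \Pro{} if the formula is true and \Opp{} otherwise. Fix a winning strategy for $W$ in the line game, and play it against an adversary who draws from $S$. Since $W$ is never stuck, the adversary eventually halts. Let $R(S)$ be the set of $W$'s terms. By Lemma~\ref{lem:line},
\[
R(S)\succeq S,\qquad\text{and}\qquad R(S)\succ S\ \text{ if $W$ is \Opp}.
\]
The adversary never has more than one option. Indeed, $S$ has at most one literal in each layer, and no clause is ever available to the adversary, since playing a clause wins the line game. So enlarging $S$ to a conflict-free set $S'$ can only prolong the play, and
\[
R(S)\subseteq R(S').
\]

Now start either the tenability game or the strong tenability game at $X_0=\{a\}$, and let $W$ answer each set $S$ of the other player with $R(S)$. By the first display, this reply is conflict-free and meets the cogency condition. By the second, it contains $W$'s earlier replies; if $W$ is \Pro, it also contains $X_0$. Thus $W$ always has a legal move. Every dispute ends by Proposition~\ref{prop:upper}, so $W$ wins both games.

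\smallskip
(b) Suppose that the formula is true, and let $B$ be conflict-free. Choose values for the $x_i$ that make all $x$-literals in $B$ true, and then values for the $y_i$ that satisfy $\varphi$. Let \Pro{} play true literals while \Opp{} draws from $B$. All literals on the line are true, so no clause can extend it, and \Opp{} halts. Lemma~\ref{lem:line} gives a set $R\ni a$ with $R\succeq B$.

Suppose that the formula is false. Choose literals $\xi_i\in L_{2i-1}$, for $1\leq i\leq n$, such that no assignment making them all true satisfies $\varphi$. Let $B$ consist of the $\xi_i$ and the clauses containing none of them. This set is conflict-free. Given any conflict-free $C\ni a$, let \Pro{} draw from $C$, while \Opp{} plays $\xi_1,\dots,\xi_n$ and then a false clause. If the play gets that far, such a clause exists and belongs to $B$. So \Pro{} halts, and Lemma~\ref{lem:line} gives a set $R\subseteq B$ with $C\not\succeq R$. Hence $C\not\succeq B$, and $\{a\}$ is not statically tenable.
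\end{proof}

\Complexity*
\begin{proof}
Membership is Proposition~\ref{prop:upper}. Deciding the truth of a closed prenex quantified Boolean formula with a CNF matrix is $\PSPACE$-complete~\cite{SM,Stockmeyer}, and it is $\Pi_2^P$-complete when the prefix is restricted to $\forall^*\exists^*$~\cite{Stockmeyer,Wrathall}. By quantifying over additional unused variables, we may bring these two kinds of prefix into the forms in Theorem~\ref{thm:readings}(a) and~(b), respectively. Since $\Hphi$ can be built in polynomial time, Theorem~\ref{thm:readings} gives all three lower bounds.
\end{proof}

\end{document}
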